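\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\subset}{\subseteq}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\def\bfA{{\bf A}}
\def\bfG{{\bf G}}
\def\bfK{{\bf K}}
\def\bfM{{\bf M}}
\def\bfS{{\bf S}}
\def\R{\mathbb{R}}
\def\Sph{\mathbb{S}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\cE{\mathcal{E}}

\numberwithin{equation}{section}

\title{Stable minimum norm interpolation on homogeneous spaces\\ with arbitrarily small over-parameterization}
\author{Claude}
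\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many parameters per sample minimum weighted norm interpolation needs in order to be stable. For the trigonometric basis, in any dimension and with any ordering of the frequencies, we show that any ratio larger than one suffices if the sampling points are suitably chosen. Given $m\leq(1-\epsilon)\ell$, there exists a set of between $m$ and $\ell$ points on which the matrix of the first $p$ basis functions has condition number at most $C\epsilon^{-5}$, for all $p\leq m$ and all $p\geq\ell$ at once, where $C$ is absolute. The same holds on spheres and other compact homogeneous spaces, for those $m,\ell,p$ at which the span of the basis is invariant. For isotropic and mixed Sobolev weights, with the basis ordered by weight and $\ell\leq 2m$, the interpolants on these points attain the optimal worst-case $L^2$ rate for every such $p\geq \ell$. We also deduce that if $U\subset U'\subset\R^d$ and $0<|U|<|U'|<\infty$, then a single system of exponentials is both a frame for $L^2(U)$ and a Riesz sequence in $L^2(U')$. The proof is existential. It combines interlacing polynomials with a root bound that exploits symmetry in place of the barrier method.
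\end{abstract}

{\bf AMS Math Classification: } 41A05, 42A15, 42C15, 94A20

\section{Introduction}

\subsection{Motivation}

Suppose $n$ samples are fitted with the first $p$ functions of an orthonormal basis, by least squares if $p<n$ and by minimum norm interpolation if $p>n$. The error typically peaks near $p=n$ and then descends a second time \cite{belkin}, and so does the condition number of the underlying matrix \cite{poggio}. For Gaussian matrices the peak is narrow. The smallest singular value is about $|\sqrt p-\sqrt n|$, so stability is lost only when $p/n$ is close to one.

Li \cite{li} developed a deterministic theory of the second descent, with Fourier series and spherical harmonics as the main examples. He proved that the minimum weighted norm interpolants $f_p$ converge to a kernel interpolant as $p\to\infty$, so that the error reaches a plateau. He also proved that near optimal interpolants exist for sufficiently large $p$, although they are not computed from the samples. Both statements leave open how much over-parameterization is needed.

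For consecutive frequencies on the circle, equally spaced points show that none is needed. For a general ordering of the frequencies, such as the hyperbolic cross ordering of a mixed Sobolev weight, there is no obvious substitute for equally spaced points. The difficulty is that the two sides of the peak make opposite demands. The points must be plentiful enough to control every function of the first $(1-\epsilon)n$ frequencies. They must also be sparse enough that arbitrary data can be stably interpolated with $(1+\epsilon)n$ frequencies. We show that the two demands can always be met together.

\subsection{Contributions}

Let $V$ and $W$ be invariant spaces of functions on a compact homogeneous space, with dimensions $m<\ell$. For instance, they may be spanned by any two finite sets of frequencies on $\T^d$. Theorem \ref{thm:two} shows that for each $\nu\in(m,\ell)$, one set of points samples $V$ with constant $(\sqrt\nu-\sqrt m)^2$ and interpolates from $W$ with constant $(\sqrt\ell-\sqrt\nu)^2$. These are the Gaussian values, and they depend on the spaces only through their dimensions.

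Theorem \ref{thm:curve} extends this to the whole curve. If $m\leq(1-\epsilon)\ell$, one set of points has condition number $O(\epsilon^{-5})$ at every invariant truncation outside the window $m<p<\ell$. On the torus, the peak can therefore be confined to a window of any fixed relative width. In general it cannot be removed (Proposition \ref{prop:peak}).

On these points we bound the generalization error of $f_p$ from $p=\ell$ onward (Theorem \ref{thm:error}). For isotropic and mixed Sobolev weights and $\ell\leq 2m$, the bound has the optimal order, including for targets in rougher Sobolev spaces of continuous functions. We also obtain a near optimal interpolant that is a linear function of the samples (Corollary \ref{cor:near}). Since the constants do not depend on the frequencies, we can pass to exponential systems on measurable subsets of $\R^d$ (Theorem \ref{thm:frames}).

The main new step is Lemma \ref{lem:root}, which bounds the largest real root of an averaged characteristic polynomial. We insert one extra point into the average and apply the Rayleigh inequality for stable polynomials at that point. By symmetry, the terms of the inequality do not depend on where the point is, so each can be computed by integration. The result is a scalar inequality that remains effective as $\ell/m\to1$.

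All of our results concern suitably chosen points. We do not give an efficient algorithm for finding them, and we make no claim about random points.

\subsection{Related work}

That a slight excess of degree can repair interpolation is an old idea, see Erd\H os \cite{erdos}. Fekete points on the sphere are sampling for slightly smaller degrees and interpolating for slightly larger ones \cite{marzo}. Universal sampling sets \cite{ou,matei} play a similar role for compact and open spectra. In these results the constants depend on the dimension or on the geometry of the spectrum. Weighted trigonometric interpolation on equally spaced points is analyzed in \cite{xie}, and the conditioning of random Fourier features, for a logarithmically large ratio between $p$ and $n$, in \cite{chen}.

Each inequality of Theorem \ref{thm:two} is essentially known by itself. Lower sampling bounds with small oversampling follow from the method of Batson, Spielman and Srivastava \cite{bss}, see \cite{bsu,cd}. The interpolation bound is restricted invertibility \cite{ss}. These arguments produce two unrelated sets. For exact interpolation in a general space, Chkifa and Dolbeault \cite{cd} obtain a stability factor of order $n$. The optimal sampling rate for mixed Sobolev spaces is due to Dolbeault, Krieg and Ullrich \cite{dku}, who use weighted least squares; see also the survey \cite{ku}. Corollary \ref{cor:rate} shows that the same rate is attained by interpolants with barely more parameters than samples.

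Nitzan, Olevskii and Ulanovskii \cite{nou} proved that every set of finite measure has an exponential frame, and Bownik and van Velthoven \cite{bvv} obtained frames near the critical density. Kozma, Nitzan and Olevskii \cite{kno} found a set with no Riesz basis of exponentials. To our knowledge, Theorem \ref{thm:frames} is the first result giving the frame and Riesz properties together for arbitrary nested sets of different finite measures.

We use the method of interlacing families of Marcus, Spielman and Srivastava \cite{mss}, together with mixed determinants \cite{bb08,lr,rs}. Lemma \ref{lem:select} is the standard selection step, and Lemma \ref{lem:compare} is a form of a comparison theorem of Ravichandran and Srivastava \cite{rs}. For the Rayleigh inequality, see \cite{branden}. The bound in Lemma \ref{lem:root} has the same shape as the transform inequalities in \cite{mssfree}. The usual multivariate barrier argument needs no symmetry, but it stops short of the critical ratio. For example, it splits an equal norm tight frame into two frames with uniform bounds when the redundancy exceeds four \cite{bcms,lr}. For harmonic frames, Theorem \ref{thm:two} does so when the redundancy exceeds two.

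\subsection{Organization}

Section \ref{sec:notation} fixes the setting and Section \ref{sec:main} states the general results. Sections \ref{sec:fourier} and \ref{sec:sphere} specialize them to the torus and the sphere. The proofs are in the appendices.

\section{Notation and assumptions}
\label{sec:notation}

\subsection{Notation}

Functions and vectors are complex-valued. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms of a vector, and $[N]:=\{1,\dots,N\}$. For Hermitian matrices, $\preceq$ is the positive semidefinite order. The principal submatrix of $\bfM$ indexed by $J$ is $\bfM[J]$, and the empty determinant equals one. The symbol $|\cdot|$ denotes cardinality or Lebesgue measure. Positive constants $c_\epsilon$ and $C_\epsilon$ depend only on $\epsilon$ and may change from line to line.

\subsection{Main assumptions}

\begin{definition}[Homogeneity]
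Throughout, $\Omega$ is a compact metric space with a Borel probability measure $\mu$, and $\Gamma$ is a group of $\mu$-preserving homeomorphisms acting transitively on $\Omega$. A non-zero finite dimensional space $V\subset C(\Omega)$ is {\it invariant} if $v\circ g\in V$ for all $v\in V$ and $g\in\Gamma$.
\end{definition}

If $e_1,\dots,e_m$ is an $L^2_\mu$ orthonormal basis of an invariant space $V$, then so is $e_1\circ g,\dots,e_m\circ g$. Hence the kernel $\Pi_V(x,x'):=\sum_k e_k(x)\overline{e_k(x')}$ satisfies
\[
\Pi_V(gx,gx')=\Pi_V(x,x') \quad\text{and}\quad \Pi_V(x,x)=\dim V.
\]
For a finite set or list $X$ of points, $\bfG_V(X)$ is the matrix of values of $\Pi_V$ on $X\times X$. For $\beta>0$, the inequality $\bfG_V(X)\succeq\beta I$ says that any data $y$ on $X$ has an interpolant $v\in V$ with $\|v\|_{L^2_\mu}^2\leq\|y\|_2^2/\beta$.

\begin{definition}[Admissibility]
Let $\Phi=\{\varphi_k\}_{k\geq1}$ be an orthonormal sequence of continuous functions and let $V_p:=\mathrm{span}\{\varphi_k\}_{k\leq p}$. An integer $p\geq1$ is {\it admissible} if $V_p$ is invariant. Whenever $\Phi$ appears, we assume that infinitely many $p$ are admissible. A {\it weight} is a positive non-decreasing sequence $\omega$ such that $\omega_k<\omega_{k+1}$ only for admissible $k$. It is {\it summable} if $\sum_k\omega_k^{-1}<\infty$.
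\end{definition}

We use the framework of \cite{li}. Let $\|f\|_{\Phi,\omega}^2:=\sum_k\omega_k|\langle f,\varphi_k\rangle|^2$. If $\omega$ is summable, the functions of finite norm in the closed span of $\Phi$ form a reproducing kernel Hilbert space $H_{\Phi,\omega}$ of continuous functions, which we also denote by $V_\infty$. For $X=\{x_j\}_{j=1}^n$, define
\[
\bfA_p:=\big(\varphi_k(x_j)\big)_{k\leq p,\ j\leq n},\qquad
\bfK_p:=\Big(\sum_{k\leq p}\omega_k^{-1}\varphi_k(x_i)\overline{\varphi_k(x_j)}\Big)_{i,j\leq n}.
\]
The condition number of $\bfA_p$ is the ratio of the largest to the smallest of its $\min(p,n)$ singular values. If $\bfK_p$ is invertible, the {\it minimum weighted norm interpolant} $f_p$ of data $y$ is the element of $V_p$ with smallest $\|\cdot\|_{\Phi,\omega}$ norm that equals $y$ on $X$. It is linear in $y$, and $\|f_p\|_{\Phi,\omega}^2=y^*\bfK_p^{-1}y$. Its error for a target $f$ is $E_2(f,f_p):=\|f-f_p\|_{L^2_\mu}$.

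\section{Sampling and interpolation on the same points}
\label{sec:main}

The results of this section are proved in Appendix \ref{app:main}.

\subsection{Simultaneous bounds}

\begin{theorem}
\label{thm:two}
Let $V$ and $W$ be invariant spaces with $\dim V=m<\ell=\dim W$, and let $\nu\in(m,\ell)$ be real. There exists a set $X\subset\Omega$ with $m\leq|X|\leq\ell$ such that
\begin{equation}
\label{eq:sampling}
\sum_{x\in X}|v(x)|^2\geq(\sqrt\nu-\sqrt m)^2\,\|v\|_{L^2_\mu}^2\quad\text{for all } v\in V,
\end{equation}
and $\bfG_W(X)\succeq(\sqrt\ell-\sqrt\nu)^2 I$.
\end{theorem}

The spaces need not be nested. The parameter $\nu$ divides the gap between the two inequalities, and it need not equal $|X|$. The theorem is a special case of the next one, which allows any finite number of upper and lower bounds on Gram matrices.

\begin{theorem}
\label{thm:core}
Let $V,W_1,\dots,W_r$ be invariant spaces of dimensions $m,p_1,\dots,p_r$. Let $\nu>m$ and $\gamma_1,\dots,\gamma_r>-1$ be real numbers, and set
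\[
\tau:=\nu+\sum_{i=1}^r\frac{p_i\gamma_i^2}{1+\gamma_i}.
\]
There exists a finite list $X$ of points of $\Omega$, possibly with repetitions, such that \eqref{eq:sampling} holds and
\begin{equation}
\label{eq:core}
\gamma_i\big(p_iI-\bfG_{W_i}(X)\big)\preceq\tau I\quad\text{for each } 1\leq i\leq r.
\end{equation}
\end{theorem}

A positive $\gamma_i$ gives a lower bound for $\bfG_{W_i}(X)$ and a negative one gives an upper bound. The cost of a constraint is quadratic in $\gamma_i$, so many weak constraints can be added cheaply.

\subsection{The width of the peak}

\begin{theorem}
\label{thm:curve}
There are absolute constants $c,C>0$ such that the following holds. Let $0<\epsilon<1$ and let $m,\ell$ be admissible with $m\leq(1-\epsilon)\ell$. There exists a set $X$ of $n$ points, with $m\leq n\leq\ell$, such that for every $p\leq m$ and every admissible $p\geq\ell$, each singular value $\sigma$ of $\bfA_p$ satisfies
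\[
\max\Big(\frac{\epsilon^2\ell}{36},\ c\,\epsilon^8p\Big)\leq\sigma^2\leq72\,\epsilon^{-3/2}\max(p,\ell).
\]
In particular, all of these matrices have condition number at most $C\epsilon^{-5}$.
\end{theorem}

We have not tried to optimize the powers of $\epsilon$. What matters is that the bounds do not depend on $\Omega$, $\Phi$ or the scale of $m$ and $\ell$.

\subsection{Generalization error}

In the rest of this section, $\epsilon,m,\ell,n$ and $X$ are as in Theorem \ref{thm:curve}. The set $X$ was chosen without reference to a weight or a target. For a weight $\omega$, define
\[
\kappa:=\frac{\omega_\ell}{\omega_{m+1}},\qquad
\delta_p(\omega)^2:=\frac1{\omega_{m+1}}+\frac1\ell\sum_{m<k\leq p}\frac1{\omega_k}.
\]

\begin{theorem}
\label{thm:error}
Let $\omega$ be a weight. Let $p\geq\ell$ be admissible, or let $p=\infty$ and $\omega$ be summable. Then $f_p$ exists for all data $y$ on $X$, and for every $f\in L^2_\mu$ and $v\in V_p$,
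\[
E_2(f,f_p)\leq\|f-v\|_{L^2_\mu}+C_\epsilon\Big(\sqrt{\kappa/\ell}\ \big\|y-v|_X\big\|_2+\delta_p(\omega)\,\|v\|_{\Phi,\omega}\Big).
\]
\end{theorem}

Taking $f=v=0$ shows that $\|f_p\|_{L^2_\mu}\leq C_\epsilon\sqrt\kappa\,\|y\|_\infty$. This bound on the amplification of noise is uniform in $p$ and involves the weight only through its growth across the window.

\begin{corollary}
\label{cor:rate}
Assume $\ell\leq2m$, and let $\omega$ be a weight with $\omega_k\asymp k^a(\log(k+1))^{-b}$ for some $a>1$ and $b\geq0$. Let $1/a<\theta\leq1$, $f\in H_{\Phi,\omega^\theta}$ and $y=f|_X+z$. For every admissible $p\geq\ell$ and for $p=\infty$, the interpolant $f_p$ defined by the weight $\omega$ satisfies
\[
E_2(f,f_p)\leq C\big(\omega_n^{-\theta/2}\|f\|_{\Phi,\omega^\theta}+\|z\|_\infty\big),
\]
where $C$ depends only on $\epsilon$, $\omega$ and $\theta$. Every method based on $n$ noiseless samples has worst-case error at least $\omega_{n+1}^{-\theta/2}$ on the unit ball of $H_{\Phi,\omega^\theta}$.
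\end{corollary}

Thus the worst-case error has reached its plateau, up to a constant factor, by $p=\ell$. When $\theta<1$ the target need not belong to the space whose norm is minimized.

\subsection{Near optimal interpolants from samples}

Theorem 3.4 in \cite{li} provides interpolants that approximate almost as well as possible, but it uses knowledge of $f$ and does not bound $p$. On our sets, a linear function of the samples is near optimal in the following sense. It corresponds to giving zero weight to the first $m$ coefficients. Let $P_m$ be the orthogonal projection onto $V_m$.

\begin{corollary}
\label{cor:near}
For each $f\in C(\Omega)$, there is a unique $u\in V_\ell$ that minimizes $\|u-P_mu\|_{L^2_\mu}$ subject to $u=f$ on $X$. It depends linearly on $f|_X$, and
\[
E_2(f,u)\leq C_\epsilon\inf_{v\in V_m}\|f-v\|_{L^\infty(\Omega)}.
\]
\end{corollary}

\section{Example: Fourier series}
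\label{sec:fourier}

\subsection{Arbitrary sets of frequencies}

Let $\Omega=\T^d$ and let $\Gamma$ be the group of translations. Let $\Phi$ be any enumeration of the functions $e^{2\pi ik\cdot x}$, $k\in\Z^d$. Then every $p$ is admissible, and every positive non-decreasing sequence is a weight.

Order the frequencies by the mixed Sobolev weight $\prod_j(1+4\pi^2k_j^2)^s$. This ordering does not depend on $s>0$, and the usual count of lattice points in a hyperbolic cross gives $a=2s$ and $b=2s(d-1)$ in Corollary \ref{cor:rate}. If $\ell/2\leq m\leq(1-\epsilon)\ell$ and the samples are noiseless, we obtain
\[
E_2(f,f_p)\leq C\,n^{-s'}(\log(n+1))^{(d-1)s'}\,\|f\|_{W^{s'}_{\rm mix}(\T^d)}
\]
for all $1/2<s'\leq s$ and $\ell\leq p\leq\infty$, where $C$ depends on $\epsilon,d,s,s'$. The same points serve for all $s$ and $s'$. With the isotropic weight $(1+4\pi^2\|k\|_2^2)^s$ and its ordering, the rate is $n^{-s'/d}$ for $d/2<s'\leq s$.

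Theorem \ref{thm:two} also applies to the finite group $\Omega=\Z_N$. Let $V$ be spanned by $m<N/2$ characters and let $W=V^\perp$. Since $\bfG_W(X)=NI-\bfG_V(X)$, a lower bound for $\bfG_W(X)$ is a lower sampling bound for $V$ on the complement of $X$. Taking $2\sqrt\nu=\sqrt m+\sqrt{N-m}$ splits $\Z_N$ into two sets, each of which samples $V$ with constant $(\sqrt{N-m}-\sqrt m)^2/4$. No such splitting is possible if $m>N/2$.

\subsection{Exponential systems and the height of the peak}

For $\Lambda\subset\R^d$, let $\mathcal F(\Lambda):=\{e_\lambda\}_{\lambda\in\Lambda}$, where $e_\lambda(\xi):=e^{2\pi i\lambda\cdot\xi}$. This system is a {\it frame} for $L^2(U)$ with bounds $\alpha,\beta>0$ if
\[
\alpha\|f\|_{L^2(U)}^2\leq\sum_{\lambda\in\Lambda}|\langle f,e_\lambda\rangle|^2\leq\beta\|f\|_{L^2(U)}^2\quad\text{for all } f\in L^2(U).
\]
It is a {\it Riesz sequence} in $L^2(U)$ with these bounds if $\alpha\|c\|_2^2\leq\|\sum c_\lambda e_\lambda\|_{L^2(U)}^2\leq\beta\|c\|_2^2$ for all finite sums. A Riesz basis has both properties on the same set. The next two results are proved in Appendix \ref{app:examples}.

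\begin{theorem}
\label{thm:frames}
Let $0<\epsilon<1$ and let $U\subset U'\subset\R^d$ be measurable sets with $0<|U|\leq(1-\epsilon)|U'|<\infty$. There exists $\Lambda\subset\R^d$ such that $\mathcal F(\Lambda)$ is a frame for $L^2(U)$ and a Riesz sequence in $L^2(U')$, in both cases with bounds $\epsilon^2|U'|/144$ and $204\,\epsilon^{-3/2}|U'|$.
\end{theorem}

The sets may be unbounded and may have empty interior. The gap in measure cannot be dropped, because there is a bounded set $U\subset\R$ of positive measure such that $L^2(U)$ has no Riesz basis of exponentials \cite{kno}. That theorem also implies that the peak at $p=n$ cannot always be avoided by choosing the points well.

\begin{proposition}
\label{prop:peak}
For every $M\geq1$, there is a finite set $A\subset\Z$ such that for every $X\subset\T$ with $|X|=|A|$, the matrix $(e^{2\pi ikx})_{k\in A,\,x\in X}$ has condition number larger than $M$.
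\end{proposition}

It follows that Theorem \ref{thm:curve} fails for general orthonormal systems. Take two disjoint circles, place the frequencies $A$ on the first, and place the remaining $\ell-|A|$ functions on the second. With $m=|A|$, the conclusion of the theorem would require exactly $|A|$ points on the first circle, with a well conditioned square matrix.

\section{Example: spherical harmonics}
\label{sec:sphere}

Let $\Omega=\Sph^{d-1}$ with $d\geq2$, let $\mu$ be the normalized surface measure, and let $\Gamma$ be the rotation group. Let $\Phi$ consist of the spherical harmonics, ordered by degree. The polynomials of degree at most $L$ form an invariant space, so its dimension
\[
D_L:=\binom{L+d-1}{d-1}+\binom{L+d-2}{d-1}
\]
is admissible.

\begin{corollary}
\label{cor:sphere}
Let $0<\epsilon\leq1/2$ and let $0\leq L<L'$ be integers with $(d-1)(L'-L)\geq2\epsilon L'$. Then Theorems \ref{thm:curve} and \ref{thm:error} and Corollary \ref{cor:near} apply with $m=D_L$ and $\ell=D_{L'}$. Their constants do not depend on $d$, $L$ or $L'$.
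\end{corollary}

A relative increase of order $\epsilon/d$ in the degree is therefore enough. If $L+1\leq d-1$, one may take $L'=L+1$ and $\epsilon=1/2$. For the Sobolev weight of order $s$ we have $a=2s/(d-1)$ and $b=0$. When $D_{L'}\leq2D_L$, Corollary \ref{cor:rate} then gives the rate $n^{-s'/(d-1)}$ on $W^{s'}(\Sph^{d-1})$ for $(d-1)/2<s'\leq s$, with a constant that may depend on $d$.

\appendix

\section{Proofs for Section \ref{sec:main}}
\label{app:main}

\subsection{Preparation}

A polynomial with real coefficients is {\it stable} if it does not vanish when all of its variables lie in the open upper half plane. A stable polynomial in one variable has only real roots. We use two standard facts.
\begin{enumerate}[(S1)]
\item Substituting real numbers for some variables of a stable polynomial gives a stable polynomial or zero. This follows from Hurwitz's theorem.
\item If $g$ and $P$ are stable polynomials in $k$ variables, then $g(\partial_1,\dots,\partial_k)P$ is stable or zero \cite{ls,bb10}.
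\end{enumerate}

Let $\bfS_0,\dots,\bfS_N$ be positive semidefinite $m\times m$ matrices of rank at most one. Let $\bfM_1,\dots,\bfM_r$ be Hermitian matrices indexed by $\{0,\dots,N\}$. The index $0$ is reserved for the extra point mentioned in the introduction. For $J\subset[N]$, let $\bfS_J:=\sum_{j\in J}\bfS_j$ and
\[
H_J(t):=\sum_{J=J_0\sqcup\cdots\sqcup J_r}t^{|J_0|}\prod_{i=1}^r\det\bfM_i[J_i],\qquad
L_J(s,t):=\det(sI+\bfS_J)\,H_J(t).
\]
The sum is over ordered partitions, with empty parts allowed. Note that $H_J$ is monic of degree $|J|$.

\begin{lemma}
\label{lem:stable}
\begin{enumerate}[(a)]
\item For all $q_1,\dots,q_N\in[0,1]$, the polynomial
\[
\sum_{J\subset[N]}\ \prod_{j\in J}q_j\prod_{j\in[N]\setminus J}(1-q_j)\ L_J(s,t)
\]
is stable. In particular, each $H_J$ has only real roots.
\item Fix $\zeta\in\R$ and $1\leq i\leq r$. Summing over pairwise disjoint $J_1,\dots,J_r\subset[N]$ with union $J$, write
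\begin{multline*}
\sum N^{-|J|}\det(\zeta I+\bfS_J+a\bfS_0)\,\big(b\det\bfM_i[J_i]+\det\bfM_i[J_i\cup\{0\}]\big)\prod_{i'\neq i}\det\bfM_{i'}[J_{i'}]\\
=c_{00}+c_{10}a+c_{01}b+c_{11}ab.
\end{multline*}
Then $c_{10}c_{01}\geq c_{00}c_{11}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bfM_0:=tI$ and consider
\[
P:=\det\Big(sI+\sum_{j=0}^Na_j\bfS_j\Big)\prod_{i=0}^r\det\big(\bfM_i+\diag(b_{i0},\dots,b_{iN})\big).
\]
Each matrix here is Hermitian for real values of the variables, and has positive definite imaginary part when all variables are in the upper half plane. Hence $P$ is stable. Define
\[
R_j:=\prod_{i=0}^r\partial_{b_{ij}},\qquad
T_j:=(1+\partial_{a_j})\sum_{i=0}^r\ \prod_{i'\neq i}\partial_{b_{i'j}}.
\]
The derivative $\partial_{b_{ij}}$ deletes row and column $j$ from the factor containing $\bfM_i$. Since $P$ is affine in $a_j$, applying $1+\partial_{a_j}$ and setting $a_j=0$ amounts to setting $a_j=1$. So if we apply $T_j$ for $j\in J$ and $R_j$ for all other $j$, and then set all $a_j$ and $b_{ij}$ to zero, we obtain $L_J$.

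For $q\in[0,1]$, the operator $(1-q)R_j+qT_j$ has the form $g(\partial)$ with
\[
g(A,B_0,\dots,B_r)=B_0\cdots B_r\Big(1-q+q(1+A)\sum_{i=0}^r\frac1{B_i}\Big).
\]
If all variables are in the upper half plane, then $1+A$ is in the upper and $\sum1/B_i$ is in the lower half plane. Their product does not lie in $(-\infty,0]$, so $g$ is stable. By (S1) and (S2), the polynomial in (a) is stable or zero. It is positive for large $s$ and $t$, which proves (a).

For (b), apply $R_j+T_j/N$ for each $j\geq1$, and apply $\partial_{b_{i'0}}$ for each $0\leq i'\leq r$ with $i'\neq i$. Keep $a=a_0$ and $b=b_{i0}$, set $s=\zeta$, and set all other variables, including $t$, to zero. This gives the polynomial in (b), which is therefore stable or zero. If $c_{10}c_{01}<c_{00}c_{11}$, then the M\"obius map $a\mapsto-(c_{00}+c_{10}a)/(c_{01}+c_{11}a)$ preserves the upper half plane, and its graph consists of zeros. This is a contradiction.
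\end{proof}

The next lemma is the selection step of \cite{mss}. We include a proof because our polynomials have different degrees.

\begin{lemma}
\label{lem:select}
Let $P$ and $Q$ be real polynomials in one variable with positive leading coefficients, all of whose convex combinations have only real roots. If $qP+(1-q)Q$ is positive on $[0,\infty)$ for some $0<q<1$, then so is $P$ or $Q$.
\end{lemma}

\begin{proof}
Suppose not. By symmetry, we may assume that the largest roots $u_P$ and $u_Q$ satisfy $0\leq u_P\leq u_Q$. The hypothesis gives $Q(u_P)>0$, so $u_P<u_Q$. On $(u_P,\infty)$, the function $Q/P$ tends to $+\infty$ at the left endpoint, vanishes at $u_Q$, and is positive beyond $u_Q$. It therefore attains a minimum $-c\leq0$ at an interior point. By the open mapping theorem, for small $\eta>0$ it takes the value $-c-\eta$ at a nearby complex point, which cannot be real. Then $Q+(c+\eta)P$ has a non-real root, a contradiction.
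\end{proof}

The following comparison is due to Ravichandran and Srivastava \cite{rs}, in a different normalization.

\begin{lemma}
\label{lem:compare}
Suppose $J\neq\emptyset$, every diagonal entry of $\bfM_i$ equals $d_i$, and $H_J$ has no root in $[t_0,\infty)$. Then for each $i$, the matrix $\bfM_i[J]+(t_0+\sum_{i'\neq i}d_{i'})I$ is positive definite.
\end{lemma}

\begin{proof}
Fix $i'\neq i$ and $j\in J$ such that row $j$ of $\bfM_{i'}[J]$ has a non-zero off-diagonal entry. Multiply the off-diagonal entries in row and column $j$ by $\sqrt\theta$, where $\theta\geq0$. The resulting polynomial $H^\theta$ is monic and has only real roots, so its largest root $\lambda(\theta)$ is continuous in $\theta$. Moreover, $H^\theta=H^0-\theta Q$, where $Q$ has leading term
\[
\sum_{k\in J\setminus\{j\}}|(\bfM_{i'})_{jk}|^2\ t^{|J|-2}.
\]
For each fixed large $t$, we have $H^\theta(t)<0$ once $\theta$ is large. Thus $\lambda(\theta)\to\infty$.

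If $\lambda(0)>\lambda(1)$, then $\lambda(\theta)=\lambda(0)$ for some $\theta>1$. Since $H^\theta$ is affine in $\theta$, the number $\lambda(0)$ would be a root of $H^1$, which is impossible. So deleting these off-diagonal entries does not increase the largest root. After repeating this step, all $\bfM_{i'}[J]$ with $i'\neq i$ are diagonal, and the polynomial has become $\det(\bfM_i[J]+(t+\sum_{i'\neq i}d_{i'})I)$. Its roots are smaller than $t_0$.
\end{proof}

\subsection{The averaged polynomial}

We now take the spaces of Theorem \ref{thm:core} and abbreviate $\bfG_i:=\bfG_{W_i}$. Let $e(x)$ be the row vector of values at $x$ of an orthonormal basis of $V$. Set $\bfS(x):=e(x)^*e(x)$ and $\bfS(X):=\sum_{x\in X}\bfS(x)$. The quadratic form of $\bfS(X)$ is the left side of \eqref{eq:sampling}. For a list $X$ of length $k$, we have
\begin{equation}
\label{eq:integrals}
\int\bfS(x)\,d\mu(x)=I,\qquad
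\int\det\bfG_i(X,x)\,d\mu(x)=(p_i-k)\det\bfG_i(X).
\end{equation}
To see the second identity, note that both sides vanish if $\bfG_i(X)$ is singular. Otherwise, the ratio of the two Gram determinants is the squared distance from $\Pi_{W_i}(\cdot,x)$ to a fixed $k$-dimensional subspace of $W_i$. Its integral is the dimension of the orthogonal complement.

Fix real numbers $\lambda_1,\dots,\lambda_r$. For a function $\phi$ of $r$ lists $X_1,\dots,X_r$, whose lengths we denote by $k_1,\dots,k_r$, write
\[
\cE[\phi]:=\sum_{k_1,\dots,k_r\geq0}\ \prod_{i=1}^r\frac{\lambda_i^{k_i}}{k_i!}\int_{\Omega^{k_1}\times\cdots\times\Omega^{k_r}}\phi,
\]
where the integral is against the product measure. Define
\[
\Delta:=\prod_{i=1}^r\det\bfG_i(X_i),\qquad
\chi:=\det\Big(\zeta I+\sum_{i=1}^r\bfS(X_i)\Big),\qquad
F(\zeta):=\cE[\chi\Delta].
\]
Only terms with $k_i\leq p_i$ contribute. By \eqref{eq:integrals}, $F$ is a polynomial of degree at most $m$, and the coefficient of $\zeta^m$ is
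\begin{equation}
\label{eq:leading}
\cE[\Delta]=\prod_{i=1}^r(1+\lambda_i)^{p_i}.
\end{equation}

\begin{lemma}
\label{lem:root}
Let $\rho>0$ and assume $1+\lambda_i(1+\rho)>0$ for each $i$. Then $F$ is positive on $[\zeta_0,\infty)$, where
\[
\zeta_0:=\frac m\rho-\sum_{i=1}^r\frac{\lambda_ip_i}{1+\lambda_i(1+\rho)}.
\]
\end{lemma}

\begin{proof}
Fix $x\in\Omega$ and $\zeta\in\R$. Let $\Delta_i(x)$ be $\Delta$ with $x$ appended to $X_i$. With ${\bf B}:=\zeta I+\sum_i\bfS(X_i)$, let
\[
\dot\chi(x):=\det({\bf B}+\bfS(x))-\det{\bf B}=\tr\big(\adj({\bf B})\,\bfS(x)\big).
\]
Define
\[
A(x):=\cE[\dot\chi(x)\Delta],\qquad B_i(x):=\lambda_i\,\cE[\chi\Delta_i(x)],\qquad C_i(x):=\lambda_i\,\cE[\dot\chi(x)\Delta_i(x)].
\]

{\it Step 1: an inequality at each point.} Let $x_1,x_2,\dots$ be a sequence whose empirical measures converge weakly to $\mu$, and let $x_0:=x$. Apply Lemma \ref{lem:stable}(b) with
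\begin{equation}
\label{eq:model}
\bfS_j:=\bfS(x_j),\qquad\bfM_i:=\lambda_i\,\bfG_i(x_0,\dots,x_N).
\end{equation}
A sum over disjoint sets of sizes $k_1,\dots,k_r$ equals $1/\prod k_i!$ times a sum over tuples of distinct indices. The sizes are bounded, the summands are continuous functions of the points, and a fraction $O(1/N)$ of all tuples have a repeated index. Hence $(c_{00},c_{10},c_{01},c_{11})$ converges to $(B_i(x),C_i(x),F,A(x))$ as $N\to\infty$, and
\begin{equation}
\label{eq:rayleigh}
F\,C_i(x)\geq A(x)\,B_i(x).
\end{equation}

{\it Step 2: symmetry.} Apply an element of $\Gamma$ to all points, including $x$. The Gram matrices and the measure are unchanged, and all of the matrices $\bfS(\cdot)$ are conjugated by the same unitary matrix. By transitivity, $A$, $B_i$ and $C_i$ do not depend on $x$. Each of them therefore equals its integral over $x$, and \eqref{eq:integrals} gives
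\[
A=F',\qquad B_i=\lambda_i\,\cE[(p_i-k_i)\chi\Delta].
\]
Since $\chi+\dot\chi(x)$ is the value of $\chi$ after $x$ is appended to $X_i$, integrating over $x$ and shifting the index $k_i$ gives $B_i+C_i=\cE[k_i\chi\Delta]$. Combining the last two formulas,
\begin{equation}
\label{eq:count1}
(1+\lambda_i)B_i=\lambda_i(p_iF-C_i).
\end{equation}
Next, expand the identity $m\det{\bf B}=\tr(\adj({\bf B}){\bf B})$ as
\[
m\chi=\zeta\,\partial_\zeta\chi+\sum_{i=1}^r\sum_{x'\in X_i}\big(\det{\bf B}-\det({\bf B}-\bfS(x'))\big).
\]
Multiply by $\Delta$ and apply $\cE$. The $k_i$ points of $X_i$ contribute equally, and regarding one of them as the appended point shows that their total contribution is $C_i$. Thus
\begin{equation}
\label{eq:count2}
mF=\zeta F'+\sum_{i=1}^rC_i.
\end{equation}

{\it Step 3: the largest root.} The hypothesis implies $1+\lambda_i>0$, so $F$ has degree $m$ and positive leading coefficient by \eqref{eq:leading}. If $F$ has no real root, we are done. Otherwise let $\zeta_*$ be the largest one. On $(\zeta_*,\infty)$, the function $F'/F$ is continuous, and it tends to $+\infty$ and $0$ at the two ends. Choose $\zeta>\zeta_*$ at which $F'=\rho F$. At this point $F>0$, so \eqref{eq:rayleigh} reads $C_i\geq\rho B_i$. Together with \eqref{eq:count1}, this gives $(1+\lambda_i)C_i\geq\rho\lambda_i(p_iF-C_i)$, that is,
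\[
\frac{C_i}F\geq\frac{\rho\lambda_ip_i}{1+\lambda_i(1+\rho)}.
\]
Inserting this into \eqref{eq:count2} yields $\zeta\leq\zeta_0$. Hence $\zeta_*<\zeta_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:core}}

\begin{proof}
Choose
\[
\rho:=\frac{\sqrt m}{\sqrt\nu-\sqrt m},\qquad
\lambda_i:=\frac{\gamma_i}{1+\rho},\qquad
s_0:=-(\sqrt\nu-\sqrt m)^2,\qquad
t_0:=\frac{\tau-\sum_i\gamma_ip_i}{1+\rho}.
\]
Lemma \ref{lem:root} applies. Since $\gamma^2/(1+\gamma)-\gamma=-\gamma/(1+\gamma)$, we have
\[
t_0-\zeta_0=\frac\nu{1+\rho}-\frac m\rho=(\sqrt\nu-\sqrt m)^2,
\]
so $s_0+t_0=\zeta_0$. With the matrices in \eqref{eq:model}, let
\[
F_N(s,t):=\sum_{J\subset[N]}N^{-|J|}L_J(s,t).
\]
We claim that for sufficiently large $N$,
\begin{equation}
\label{eq:ray}
F_N(s_0+u,t_0+u)>0\quad\text{for all } u\geq0.
\end{equation}

For $t>-N$, put $w:=N/(N+t)$ and $\overline\bfS:=\bfS_{[N]}/N$. A determinant is affine in the coefficient of each rank one summand, so the sum over the part $J_0$ can be carried out exactly. This gives
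\begin{equation}
\label{eq:closed}
F_N(s,t)=\Big(1+\frac tN\Big)^N\sum_{J_1,\dots,J_r}\Big(\frac wN\Big)^{|J|}\det\big(sI+tw\overline\bfS+w\bfS_J\big)\prod_{i=1}^r\det\bfM_i[J_i],
\end{equation}
where now $J$ is the union of the disjoint sets $J_1,\dots,J_r$. Only terms with $|J_i|\leq p_i$ contribute. Since $\overline\bfS\to I$, we see as before that $F_N(s,t)\to e^tF(s+t)$ uniformly on compact sets. By Lemma \ref{lem:root}, inequality \eqref{eq:ray} holds on any fixed bounded range of $u$ once $N$ is large.

It remains to treat large $u$ uniformly in $N$. If $s\geq1$ and $t\geq0$, then $0<w\leq1$ and $sI+tw\overline\bfS\succeq sI$. As the matrices $\bfS_J$ that contribute are uniformly bounded,
\[
\det\big(sI+tw\overline\bfS+w\bfS_J\big)=\det\big(sI+tw\overline\bfS\big)\,\big(1+O(1/s)\big).
\]
The sum of $N^{-|J|}\prod_i|\det\bfM_i[J_i]|$ is bounded independently of $N$. Using \eqref{eq:leading} with $\lambda_iw$ in place of $\lambda_i$, we find that \eqref{eq:closed} is a positive multiple of
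\[
\prod_{i=1}^r(1+\lambda_iw)^{p_i}+o(1)+O(1/s),
\]
where $o(1)\to0$ as $N\to\infty$ uniformly in $w\in[0,1]$, and the last term is uniform in $N$ and $t$. The product is bounded away from zero on $[0,1]$ because $\lambda_i>-1$. This proves \eqref{eq:ray}.

Fix such an $N$. Up to a positive factor, $F_N$ is the polynomial in Lemma \ref{lem:stable}(a) with every $q_j=1/(N+1)$. All polynomials of that family, restricted to the line $(s_0+u,t_0+u)$, have positive leading coefficient and only real roots. By Lemma \ref{lem:select}, we can replace the $q_j$ one at a time by $0$ or $1$ while preserving positivity for $u\geq0$. We end with a set $J$ such that
\[
\det\big((s_0+u)I+\bfS_J\big)\,H_J(t_0+u)>0\quad\text{for all } u\geq0.
\]
Let $X:=(x_j)_{j\in J}$. The first factor has no root $u\geq0$, so $\bfS(X)+s_0I$ is positive definite. This proves \eqref{eq:sampling} and shows that $J\neq\emptyset$. The second factor has no root $u\geq0$ either. Lemma \ref{lem:compare}, with $d_i=\lambda_ip_i$, gives
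\[
\lambda_i\big(\bfG_i(X)-p_iI\big)+\Big(t_0+\sum_{i'=1}^r\lambda_{i'}p_{i'}\Big)I\succeq0.
\]
Multiplying by $1+\rho$ proves \eqref{eq:core}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:two} and \ref{thm:curve}}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Apply Theorem \ref{thm:core} with $r=1$, $W_1=W$ and $\gamma=\sqrt\nu/(\sqrt\ell-\sqrt\nu)$. Then $\bfG_W(X)\succeq(\ell-\tau/\gamma)I$, and
\begin{equation}
\label{eq:edge}
\ell-\frac\tau\gamma=\frac\ell{1+\gamma}-\frac\nu\gamma=(\sqrt\ell-\sqrt\nu)^2.
\end{equation}
Since $\bfG_W(X)$ is invertible, the points are distinct and $|X|\leq\ell$. Inequality \eqref{eq:sampling} forces $|X|\geq m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
Write $\bfG^{(p)}:=\bfG_{V_p}(X)$, which is non-decreasing in $p$. Let $\nu:=(1-2\epsilon/3)\ell$ and $\nu':=(1-\epsilon/3)\ell$. Both $\sqrt\nu-\sqrt m$ and $\sqrt\ell-\sqrt{\nu'}$ are at least $\epsilon\sqrt\ell/6$. Fix $j_0\geq0$ and let $\eta_j:=\sqrt\epsilon\,2^{-3j/4}/10$. We apply Theorem \ref{thm:core} with this $\nu$, with $V=V_m$, and with the following constraints.
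\begin{itemize}
\item The space $V_\ell$, with coefficient $\gamma:=\sqrt{\nu'}/(\sqrt\ell-\sqrt{\nu'})\leq6/\epsilon$.
\item For each $0\leq j\leq j_0$ such that $[2^j\ell,2^{j+1}\ell)$ contains an admissible integer, let $p_j^-$ and $p_j^+$ be the smallest and largest ones. We include $V_{p_j^-}$ with coefficient $\eta_j$ and $V_{p_j^+}$ with coefficient $-\eta_j$.
\end{itemize}
The constraints of the second kind contribute at most $\sum_{j\geq0}2\cdot2^{j+1}\ell\cdot2\eta_j^2<\epsilon\ell/3$ to $\tau$. Hence
\[
\tau\leq\nu'+\frac{\ell\gamma^2}{1+\gamma}\leq\frac{7\ell}\epsilon.
\]
By \eqref{eq:sampling}, and by the computation \eqref{eq:edge} with $\nu'$ in place of $\nu$,
\begin{equation}
\label{eq:both}
\bfS(X)\succeq\frac{\epsilon^2\ell}{36}I,\qquad\bfG^{(\ell)}\succeq\frac{\epsilon^2\ell}{36}I.
\end{equation}
So $X$ consists of between $m$ and $\ell$ distinct points. If $p\in[2^j\ell,2^{j+1}\ell)$ is admissible and $j\leq j_0$, then $p/2\leq p_j^-\leq p\leq p_j^+\leq2p$, and
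\[
\tau/\eta_j\leq70\,\epsilon^{-3/2}p^{3/4}\ell^{1/4}=:\beta_p.
\]
By \eqref{eq:core} and monotonicity,
\begin{equation}
\label{eq:large}
(p/2-\beta_p)I\preceq\bfG^{(p)}\preceq(2p+\beta_p)I.
\end{equation}

Let $j_0\to\infty$. Along a subsequence, the lists have the same length and converge, because $\Omega$ is compact. The limit $X$ satisfies \eqref{eq:both}, so its points are distinct, and it satisfies \eqref{eq:large} for all admissible $p\geq\ell$.

For these $p$, the squared singular values of $\bfA_p$ are the eigenvalues of $\bfG^{(p)}$. They are at most $72\epsilon^{-3/2}p$ and at least $\epsilon^2\ell/36$. They are also at least $p/4$ if $p\geq280^4\epsilon^{-6}\ell$, while for smaller $p$ we have $\epsilon^2\ell/36\geq c\epsilon^8p$. For $p\leq m$, the squared singular values are the eigenvalues of a principal submatrix of $\bfS(X)$, written in the basis $\Phi$. They lie between $\epsilon^2\ell/36$ and $\|\bfG^{(\ell)}\|\leq72\epsilon^{-3/2}\ell$.
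\end{proof}

\subsection{Proofs of Theorem \ref{thm:error} and its corollaries}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Fix $k\leq\ell$. Let $\sigma_j:=\min(\omega_j^{-1},\omega_k^{-1})$ for $j\leq p$, and $\sigma_j:=0$ for $j>p$. The numbers $c_q:=\sigma_q-\sigma_{q+1}$ are non-negative, and they vanish unless $q\geq k$ is admissible. Summation by parts gives
\[
\Big(\sum_j\sigma_j\varphi_j(x)\overline{\varphi_j(x')}\Big)_{x,x'\in X}=\sum_qc_q\bfG^{(q)},\qquad
\sum_qc_q=\frac1{\omega_k},\qquad\sum_qq\,c_q=\sum_j\sigma_j.
\]
For $k=\ell$, the matrix on the left is at most $\bfK_p$. Theorem \ref{thm:curve} then gives
\begin{equation}
\label{eq:Klower}
\bfK_p\succeq c_\epsilon\Big(\frac\ell{\omega_\ell}+\sum_{\ell<j\leq p}\frac1{\omega_j}\Big)I\succeq\frac{c_\epsilon\,\ell\,\delta_p^2}{2\kappa}I,
\end{equation}
where $\delta_p:=\delta_p(\omega)$. In particular, $f_p$ exists. For $k=m+1$, the matrix on the left is at least $\bfK_p-\bfK_m$. Since $\bfG^{(q)}\preceq C_\epsilon(q+\ell)I$ for every admissible $q$, we get $\bfK_p-\bfK_m\preceq C_\epsilon\ell\delta_p^2I$. Thus every $g\in V_p$ satisfies
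\begin{equation}
\label{eq:tail}
\|g-P_mg\|_{L^2_\mu}+\ell^{-1/2}\big\|(g-P_mg)|_X\big\|_2\leq C_\epsilon\delta_p\|g\|_{\Phi,\omega}.
\end{equation}
Applying the first inequality of \eqref{eq:both} to $P_mg$, we deduce
\begin{equation}
\label{eq:zeros}
\|g\|_{L^2_\mu}\leq C_\epsilon\big(\ell^{-1/2}\|g|_X\|_2+\delta_p\|g\|_{\Phi,\omega}\big).
\end{equation}
Let $g_1$ and $g_2$ be the minimum weighted norm interpolants in $V_p$ of $y-v|_X$ and $v|_X$, so that $f_p-v=g_1+(g_2-v)$. By \eqref{eq:Klower},
\[
\delta_p\|g_1\|_{\Phi,\omega}\leq C_\epsilon\sqrt{\kappa/\ell}\ \|y-v|_X\|_2.
\]
Since $g_2$ is an orthogonal projection of $v$ in the weighted inner product, $\|g_2-v\|_{\Phi,\omega}\leq\|v\|_{\Phi,\omega}$. The theorem follows from \eqref{eq:zeros} with $g=f_p-v$, because $\kappa\geq1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Since $m\leq n\leq\ell\leq2m$ and $a\theta>1$, we have $\kappa\leq C$, $\delta_p(\omega)\leq C\omega_n^{-1/2}$ and $\delta_\infty(\omega^\theta)\leq C\omega_n^{-\theta/2}$. Take $v=P_mf$ in Theorem \ref{thm:error}. Then $\|v\|_{\Phi,\omega}\leq\omega_n^{(1-\theta)/2}\|f\|_{\Phi,\omega^\theta}$. The terms involving $f-v$ are bounded by \eqref{eq:tail} for the weight $\omega^\theta$ and $p=\infty$, and $\ell^{-1/2}\|z\|_2\leq\|z\|_\infty$. This proves the upper bound.

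Given any $n$ points, some $f\in V_{n+1}$ with $\|f\|_{\Phi,\omega^\theta}=1$ vanishes at all of them. The samples do not distinguish $f$ from $-f$, and $\|f\|_{L^2_\mu}\geq\omega_{n+1}^{-\theta/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:near}]
No non-zero element of $V_m$ vanishes on $X$. Hence $\|u-P_mu\|_{L^2_\mu}$ is a Euclidean norm on the functions in $V_\ell$ that vanish on $X$. So the minimizer $u$ for data $y$ is unique and linear in $y$, and it equals $v$ if $y=v|_X$ with $v\in V_m$. By \eqref{eq:both}, some interpolant in $V_\ell$ has $L^2_\mu$ norm at most $6\epsilon^{-1}\|y\|_\infty$, so the same bound holds for $u-P_mu$. By Theorem \ref{thm:curve},
\[
\|P_mu\|_{L^2_\mu}\leq C_\epsilon\ell^{-1/2}\big(\|y\|_2+\|(u-P_mu)|_X\|_2\big)\leq C_\epsilon\|y\|_\infty.
\]
Apply these two bounds to the data $(f-v)|_X$, where $v\in V_m$.
\end{proof}

\section{Proofs for Sections \ref{sec:fourier} and \ref{sec:sphere}}
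\label{app:examples}

\subsection{Preparation}

We pass from matrices to exponential systems by periodization and weak limits, in the manner of \cite{nou}. Let $U\subset U'$ have positive finite measure, and let $Q:=[0,1)^d$. For each integer $N\geq1$, let $A_N$ be the set of $k\in\Z^d$ such that $U$ occupies more than half of the cube $(k+Q)/N$, and let $U_N$ be the union of these cubes. Define $A'_N$ and $U'_N$ from $U'$ in the same way. Then $A_N\subset A_N'$ are finite, and the symmetric differences $U_N\triangle U$ and $U'_N\triangle U'$ have measure tending to zero. Let $\mathcal T(A)$ denote the trigonometric polynomials with frequencies in $A$.

\begin{lemma}
\label{lem:transfer}
Let $\alpha,\beta>0$. Suppose that for all large $N$, there is a finite set $X_N\subset\T^d$ such that
\[
\sum_{x\in X_N}|v(x)|^2\geq\alpha|A'_N|\,\|v\|^2_{L^2(\T^d)}\quad\text{for all } v\in\mathcal T(A_N),
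\]
and $\alpha|A_N'|I\preceq\bfG_{\mathcal T(A'_N)}(X_N)\preceq\beta|A'_N|I$. Then some $\mathcal F(\Lambda)$ is a frame for $L^2(U)$ and a Riesz sequence in $L^2(U')$, with bounds $\alpha|U'|$ and $\beta|U'|$.
\end{lemma}

\begin{proof}
Identify $X_N$ with a subset of $Q$, and let $\Lambda_N:=N(X_N+\Z^d)$. Write $\tilde f(\lambda):=\int fe_\lambda$. For $f\in L^2(U_N)$, Parseval's identity on $Q$ gives
\begin{equation}
\label{eq:frameN}
\sum_{\lambda\in\Lambda_N}|\tilde f(\lambda)|^2
=N^{-2d}\int_Q\sum_{x\in X_N}\Big|\sum_{k\in A_N}f\Big(\frac{k+u}N\Big)e^{2\pi ik\cdot x}\Big|^2du
\geq\alpha|U'_N|\,\|f\|_{L^2}^2.
\end{equation}
For finitely many coefficients $c_\lambda$, put $h_x(u):=\sum_{j\in\Z^d}c_{N(x+j)}e^{2\pi i(x+j)\cdot u}$. Then
\[
\Big\|\sum_\lambda c_\lambda e_\lambda\Big\|_{L^2(U'_N)}^2=N^{-d}\int_Q\sum_{k\in A'_N}\Big|\sum_{x\in X_N}h_x(u)e^{2\pi ik\cdot x}\Big|^2du.
\]
So $\mathcal F(\Lambda_N)$ is a Riesz sequence in $L^2(U'_N)$ with bounds $\alpha|U'_N|$ and $\beta|U'_N|$. In particular, distinct $\lambda,\lambda'\in\Lambda_N$ satisfy
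\[
2\alpha|U'_N|\leq4|U'_N\setminus U'|+\int_{U'}|1-e_{\lambda-\lambda'}|^2.
\]
The last integral tends to zero with $\lambda-\lambda'$, so the sets $\Lambda_N$ are uniformly separated for large $N$. Along a subsequence, their counting measures converge vaguely to that of a separated set $\Lambda$.

Each Riesz inequality involves finitely many points, so it passes to the limit. Thus $\mathcal F(\Lambda)$ is a Riesz sequence in $L^2(U')$ with the stated bounds. By duality, the upper bound is also an upper frame bound on $L^2(U')$, and hence on $L^2(U)$.

For the lower frame bound, fix a ball $B$. By uniform separation and the Plancherel--P\'olya inequality, the maps $f\mapsto\tilde f|_{\Lambda_N}$ and $f\mapsto\tilde f|_\Lambda$ are uniformly bounded from $L^2(B)$ to square summable sequences. If $f\in C_c^\infty(B)$, then $\sum_{\Lambda_N}|\tilde f|^2\to\sum_\Lambda|\tilde f|^2$, because $\tilde f$ decays rapidly. It follows that $\sum_{\Lambda_N}|\tilde f_N|^2\to\sum_\Lambda|\tilde f|^2$ whenever $f_N\to f$ in $L^2(B)$. Given $f\in L^2(U\cap B)$, apply this and \eqref{eq:frameN} to $f_N=f1_{U_N}$. We obtain $\sum_\Lambda|\tilde f|^2\geq\alpha|U'|\|f\|_{L^2}^2$. By density and the upper frame bound, this extends to all $f\in L^2(U)$. Replacing $f$ by $\bar f$ completes the proof.
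\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem \ref{thm:frames}]
For large $N$ we have $1\leq|A_N|\leq(1-\epsilon/2)|A'_N|$. Enumerate $\Z^d$ so that $A_N$ comes first and $A'_N\setminus A_N$ comes next. Theorem \ref{thm:curve}, with $\epsilon/2$ in place of $\epsilon$, verifies the hypotheses of Lemma \ref{lem:transfer} with $\alpha=\epsilon^2/144$ and $\beta=204\,\epsilon^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:peak}]
Suppose the statement fails for some $M$. The squared singular values of the square matrix have mean $|A|$. So for every finite $A$, there is a set $X$ for which they all lie in $[M^{-2}|A|,M^2|A|]$. Lemma \ref{lem:transfer} with $U=U'$ then produces a Riesz basis of exponentials for every $U\subset\R$ of positive finite measure. This contradicts \cite{kno}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sphere}]
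Comparing the binomial coefficients term by term gives $D_{j+1}/D_j\geq1+(d-1)/(j+1)$. Therefore
\[
\frac{D_{L'}}{D_L}\geq\Big(1+\frac{d-1}{L'}\Big)^{L'-L}\geq1+2\epsilon\geq\frac1{1-\epsilon}. \qedhere
\]
\end{proof}

\end{document}
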